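# Low-Stretch Spanning Trees with Reload Costs

Claude

*Autonomous unpublished manuscript*

**In a network with reload costs, a route pays for its edges and also for each passage from one edge to the next. We determine, up to a constant factor, the worst-case price of confining all routes to one spanning tree. Suppose that reload costs are symmetric and lie in $[0,\rho]$. We show that, for any $m\ge2$ origin-destination pairs, there is a random spanning tree in which each pair pays in expectation $O(\log m)$ times the sum of $\rho$ and the cost of its cheapest path. When the reload costs come from a single metric on the edge colors, a tree meeting the demand-weighted bound can be found deterministically in polynomial time. For such costs, this is an $O(\log m)$-approximation for the reload cost spanning tree problem with arbitrary demands, provided each unit of demand is also charged $\rho$ once for loading. Unless P = NP, this ratio is optimal up to a constant factor, and without the loading charge no ratio is attainable. For metric reload costs and unit demands between all pairs of the $n$ nodes, the charge is unnecessary, and the best ratio is $\Theta(\log n)$ unless P = NP.**

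**Keywords:** reload costs; spanning trees; low stretch; approximation algorithms; linear programming bounds

## 1. INTRODUCTION

Freight that moves from a ship to a train incurs a cost that belongs to neither leg of the journey. So does a signal that passes from a satellite link to a fiber. Wirth and Steffan [15] called these costs reload costs. Gamvros, Gouveia, and Raghavan [9] asked how to design a tree network that carries given demands at minimum reload cost, and they developed integer programming models for this reload cost spanning tree problem (RCSTP). In this article, we ask how good such a tree can be guaranteed to be, and how nearly the best one can be computed.

We are given a connected undirected graph $G=(V,E)$ with $n$ nodes. Each edge $e$ has a routing cost $b_e\ge0$. Each pair of edges $e,f$ meeting at a node $v$ has a reload cost $R^v(e,f)=R^v(f,e)\in[0,\rho]$, where $\rho>0$. Paths do not repeat nodes. The cost $c(P)$ of a path is the sum of its routing costs and of the reload costs at its interior nodes.

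There are $m\ge2$ commodities, and commodity $i$ has distinct ends $s_i,t_i$ and demand $w_i\ge0$. Writing $T[s,t]$ for the path between $s$ and $t$ in a tree $T$, the RCSTP asks for a spanning tree minimizing $\sum_iw_i\,c(T[s_i,t_i])$.

We call the reload costs *metric* if the edges are colored and the cost of a reload is the distance $R(\alpha,\gamma)$ between the two colors, in a pseudometric that is the same at every node. *Unit* reload costs are the case in which every change of color costs 1. Logarithms are to base 2.

Without reload costs, the RCSTP is the optimal communication spanning tree problem of Hu [12], which is approached through low-stretch spanning trees. Alon et al. [2] conjectured that every graph has a random spanning tree that stretches each distance by $O(\log n)$ in expectation, and showed that this would be best possible. Elkin et al. [6] gave a polylogarithmic bound, and Abraham and Neiman [1] obtained $O(\log n\log\log n)$. Hajiaghayi [11] recently proved the conjecture.

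These results do not transfer directly to reload costs. The line graph and the colored graph of [9] turn reloads into edge lengths, but a spanning tree of either graph generally projects to a subgraph of $G$ with many cycles. Adding $\rho$ to every edge length does give a tree, but it overcharges a route by $\rho$ for each of its edges. Even shortest path trees, on which the known constructions rest, need not exist.

Earlier work on reload cost trees has concentrated on hardness, special cases, and computation. Wirth and Steffan [15] and Galbiati [8] prove inapproximability results for the minimum diameter version, and Baste et al. [5] study its parameterized complexity. Amaldi et al. [3] and Gourvès et al. [10] treat paths, tours, and flows. For the RCSTP, Gamvros et al. [9] show that it is NP-complete to decide whether the optimum is zero, and Raghavan and Sahin [13] give heuristics. We know of no earlier polylogarithmic guarantee for arbitrary demands.

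Our main result (Theorem 5.3) is the following. For any $s_i$–$t_i$ paths $P_i$, there is a random spanning tree $T$ with

$$\mathbb E\,c(T[s_i,t_i])\le O(\log m)\,\bigl(c(P_i)+\rho\bigr)\qquad\text{for all } i. \tag{1.1}$$

Thus, the optimal stretch bound survives arbitrary symmetric reload costs, at the price of counting one extra reload per route. No triangle inequality is required. Given the paths $P_i$, a tree satisfying the demand-weighted form of (1.1) can be computed in deterministic polynomial time. Cheapest paths are easy to find for metric reload costs, although finding them is NP-hard in general [14].

The proof is self-contained, but it borrows several ideas.

- Our cells are modifications of the petals of Abraham and Neiman [1]. The halved "highways" and the special steps that shorten them are also theirs.
- Truncated exponential radii go back to Bartal [4], and telescoping of local growth rates is used by Fakcharoenphol et al. [7].
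- As in [11], we bound charges along every execution, group them into dyadic bands, and derandomize by local averaging.

The new ingredients are a system of gates and margins that permits a single, final conversion to a tree of $G$, and the selection rule (5.2). This rule replaces the inherited thresholds and entropy accounting of [11]. In the absence of reloads, it gives a short proof of the logarithmic stretch bound.

Section 2 proves the lower bounds. Section 3 introduces the port graph and reduces the problem to the construction of nested cells. Section 4 builds the cells, and Section 5 chooses their parameters and proves (1.1). Section 6 derives approximation and linear programming bounds and treats two variants. Section 7 concludes.

## 2. COMPLEXITY OF APPROXIMATING THE RCSTP

We first show that an additive loss of order $\rho\log m$ is unavoidable. The instances in this section have unit reload costs, no routing costs, a single source, and unit demands.

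We start with a standard encoding of a 3-SAT formula as a graph $\Gamma$ with red and blue edges. There is a node for each occurrence of a literal. The red edges form a chain with one block per variable. A block consists of two parallel paths, one through the positive occurrences of the variable and one through the negative occurrences. The blue edges form a chain with one block per clause. A block consists of three parallel two-edge paths whose middle nodes are the occurrences in that clause. The chains share no other nodes.

A red end-to-end path uses one side of each block, and we declare the literals on that side false. Hence, node-disjoint red and blue end-to-end paths exist if and only if the formula is satisfiable.

Let $m$ be a power of two, and identify the colors $1,\dots,m$ with the leaves of a complete binary tree. For each pair of colors $\alpha<\gamma$, take a copy $\Gamma_{\alpha\gamma}$ of $\Gamma$ with $\alpha$ for red and $\gamma$ for blue. Assign this copy to the lowest common ancestor of $\alpha$ and $\gamma$.

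Add a source $r$ and a destination $t_\alpha$ for each color. Using new edges of color $\alpha$, join in series the source, the $m-1$ chains of color $\alpha$, and $t_\alpha$. The chains are taken in order of nondecreasing depth of their assigned vertices. There is one unit of demand from $r$ to each destination, and each commodity has a path of cost zero.

If the formula is satisfiable, we choose disjoint paths in every copy. This gives $m$ monochromatic paths that meet only at $r$. They extend to a spanning tree of cost zero.

Suppose that the formula is unsatisfiable, and let $T$ be any spanning tree. For a vertex $\nu$ of the binary tree, let $V_\nu$ consist of the destinations below $\nu$ and the nodes of all copies assigned to $\nu$ or its descendants. Exactly one edge of each color below $\nu$ enters $V_\nu$, and no other edge does.

Let $\nu'$ be a child of $\nu$, and let $t$ be a destination in $V_{\nu'}$. The *$\nu$-passage* of $t$ is the part of $T[r,t]$ from its last edge entering $V_\nu$ to its next edge entering $V_{\nu'}$. Its interior nodes lie in $V_\nu\setminus V_{\nu'}$. Different passages of $t$ therefore have disjoint interiors.

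If this passage is monochromatic, its color $\alpha$ lies below $\nu'$, and it traverses every chain of color $\alpha$ assigned to $\nu$. Suppose that both children of $\nu$ had destinations with monochromatic $\nu$-passages, of colors $\alpha$ and $\gamma$. The two passages would meet at a node of $\Gamma_{\alpha\gamma}$. Two paths from $r$ in a tree reach a common node by the same edge, which is impossible here because their colors differ.

Consequently, at least half of the destinations below $\nu$ pay a reload in their $\nu$-passages. Summing over $\nu$, the cost of $T$ is at least $\frac m2\log m$.

We may use a fixed unsatisfiable formula. Alternatively, we may take an arbitrary formula and let $m$ be the least power of two that is at least the number of nodes of $\Gamma$. These choices give the two parts of the following statement.

**Proposition 2.1.** *Consider single-source instances with unit reload costs, no routing costs, $m$ colors, and $m$ unit demands.*

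*(a) For every power of two $m\ge 2$, there is an instance with $O(m^2)$ nodes in which every commodity has a path of cost zero, but every spanning tree costs at least $\frac m2\log m$.*

*(b) It is NP-hard to distinguish optimum zero from optimum at least $\frac m2\log m$, even when $n\le m^3$.*

## 3. THE PORT GRAPH AND GATED CELLS

In Sections 3–5, the reload costs are arbitrary and symmetric. We fix an $s_i$–$t_i$ path $P_i$ for each commodity, and we scale costs so that $\rho=1$. Put $\lambda_i=c(P_i)+1$.

### 3.1. The Port Graph

Take disjoint copies of $P_1,\dots,P_m$ and call their nodes *ports*. A port $v$ lies *over* a node $\pi(v)$ of $G$. The copy of an edge $e$ of $P_i$ has length $b_e$ plus half of each reload cost that $P_i$ pays at an end of $e$. The copy of $P_i$ then has length $c(P_i)$.

Join every two ports over the same node by a *transfer* edge of length 1. The result is the *port graph* $H$. It has two properties.

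- **(P1)** If a walk in $H$ projects, ignoring transfers, to a path in $G$, then the cost of that path is at most the length of the walk. Indeed, each run inside one copy pays for its own reloads, and a transfer pays for the reload between two runs.
- **(P2)** A path between distinct ports over the same node contains a transfer, so its length is at least 1.

A path in $H$ is *plain* if any two of its ports over the same node are consecutive. A plain path projects to a path in $G$.

We assume that $H$ is connected. Otherwise, its components have disjoint projections, so we can treat them separately and extend the resulting forest to a spanning tree. Below, $m$ is needed only as an upper bound on the number of commodities.

### 3.2. Merging Paths into a Tree

Let $Q_1,\dots,Q_M$ be paths in a graph, all directed toward a common last node $r$. We merge them into a tree in which few changes of path are needed. The procedure is a deterministic form of the classical count of records in a random permutation.

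Place a token of weight 1 on the first node of each path. We discard the paths one at a time. A node other than $r$ is *private* to a remaining path if no other remaining path contains it. When $a$ paths remain, choose one, $Q$, whose private nodes carry at most a fraction $1/a$ of the total token weight.

Give each private node of $Q$, as its parent edge, the edge by which $Q$ leaves it. Move each token on such a node along $Q$ to the first node that is not private to $Q$, and double its weight. Then discard $Q$.

Every node of the paths, other than $r$, receives a parent exactly once. Its parent is $r$, or is a private node farther along the same path, or receives its own parent in a later round. The parent edges therefore form a tree.

Each token is always at $r$ or on a remaining path, so it follows the tree all the way to $r$. The final total weight is at most
$$M\prod_{a=1}^M(1+1/a)=M(M+1).$$
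Hence, no token moves more than $2\log(M+1)$ times, which proves the following.

**Proposition 3.1.** *In polynomial time, one can find a tree on the nodes of $Q_1,\dots,Q_M$, rooted at $r$, in which the path from the first node of each $Q_j$ to $r$ is a concatenation of at most $2\log(M+1)$ forward subpaths of $Q_1,\dots,Q_M$.*

### 3.3. From Cells to a Spanning Tree

Proposition 3.1 controls the cost of reaching one root. To make the routes from $s_i$ and $t_i$ meet early, we enclose them in a region with a single exit.

A *cell* is a set $X$ of ports with a distinguished *gate* $x\in X$. A *hierarchy* is a rooted tree of cells with three properties:

- The root cell contains all ports.
- Each child $X'$ of $(X,x)$ satisfies $X'\subseteq X$ and $\pi(x)\notin\pi(X')$.
- Siblings have disjoint projections.

Replace each edge of $H$ by two opposite arcs. An arc $(u,v)$ is *illegal* if some cell $(X,x)$ has $\pi(u)\in\pi(X)\setminus\{\pi(x)\}$ and $\pi(v)\notin\pi(X)$. All other arcs, including all transfers, are *legal*. Let $\vec d$ denote distance along legal arcs.

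Suppose that every port can legally reach the root gate $x_0$, and put $\varphi(v)=\vec d(v,x_0)$. The values of $\varphi$ at ports over the same node differ by at most 1.

From each of the $2m$ end ports of the copies, take a shortest legal path to $x_0$ with as few arcs as possible. By (P2), these paths are plain. Apply Proposition 3.1 to their projections and extend the result to a spanning tree $T$. Put $\kappa=2\log(2m+1)$.

Let $z$ be an end port in a cell $(X,x)$. The tree path from $\pi(z)$ to $\pi(x_0)$ uses only projections of legal arcs. It must pass through $\pi(x)$. This is clear for the root cell. For any other cell, $\pi(x_0)\notin\pi(X)$, so the path has to leave $\pi(X)$.

The part of this path up to $\pi(x)$ consists of $k\le\kappa$ pieces. The $j$th piece is the projection of a path of length $\varphi(u_j)-\varphi(v_j)$ between ports $u_j$ and $v_j$. Here $\pi(u_1)=\pi(z)$, $\pi(u_{j+1})=\pi(v_j)$, and $\pi(v_k)=\pi(x)$. By (P1), its cost is at most
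$$\sum_{j=1}^k\bigl(\varphi(u_j)-\varphi(v_j)\bigr)+(k-1)\le\varphi(z)-\varphi(x)+2k\le\vec d(z,x)+2\kappa .$$
We have proved the following reduction.

**Proposition 3.2.** *Given a hierarchy in which every port can legally reach the root gate, one can find in polynomial time a spanning tree $T$ such that*
$$c(T[\pi(z),\pi(x)])\le\vec d(z,x)+2\kappa$$
*for every cell $(X,x)$ and every end port $z\in X$.*

## 4. CONSTRUCTION OF THE CELLS

In this section, we describe a step that creates one child of a cell. We then show that any hierarchy built by such steps has short legal routes to its gates.

### 4.1. Creating a Child

Each cell $(X,x)$ carries a *highway* $F$, which is a plain path in $H[X]$ starting at $x$. The *working length* of an edge in this cell is half its length if it belongs to $F$, and its full length otherwise. We maintain that $H[X]$ is connected and that $F$ is a shortest path for the working lengths. Let $D(v)$ be the working distance from $x$ to $v$ in $H[X]$. The root cell has an arbitrary gate and a highway consisting of that one port.

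Children are taken from a residual set $Y$, initially equal to $X$. We maintain three conditions.

- **(Y1)** $F\cap Y$ is an initial segment of $F$ containing $x$. Every other port of $F$ lies in a child.
- **(Y2)** Working distances from $x$ in $H[Y]$ are equal to $D$.
- **(Y3)** No port of $Y$ lies over the projection of an existing child.

Let $d_Y$ denote working distance in $H[Y]$, and let $L$ be the working length of $F\cap Y$. Then $D\le L$ on $F\cap Y$.

A step uses a working-shortest path $Q$ from $x$ in $H[Y]$, of working length $\sigma\ge250$. There are two kinds.

- In a *highway step*, $Q=F\cap Y$, so $\sigma=L$.
- In a *branch step*, $\sigma\ge4L$, and $Q$ has the fewest edges among the working-shortest paths to its last port.

Temporarily halve the working lengths on $Q$, and let $D^*$ be the resulting distance from $x$ in $H[Y]$. The *gain* of $v\in Y$ is $g(v)=D(v)-D^*(v)$. It has four properties.

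- **(G1)** $0\le g\le D/2$ on $Y$, and $g=D/2$ on $Q$.
- **(G2)** $|g(u)-g(v)|\le2d_Y(u,v)$.
- **(G3)** The gain is nondecreasing along every working-shortest path from $x$ in $H[Y]$.
- **(G4)** Each $v\in Y$ is joined to some $p\in Q$ by a path in $H[Y]$, of working length $D^*(v)-D(p)/2$, on which the gain is at least $g(v)$.

The first two are immediate. For (G3), observe that along such a path $D$ increases by the full working length, while $D^*$ increases by at most that amount. For (G4), take a $D^*$-shortest path to $v$, and let $p$ be its last port on $Q$. After $p$, it is $D^*$ that increases by the full working length, so the gain is nonincreasing.

Choose a threshold $\theta\in[\sigma/4,3\sigma/8]$ and put
$$W=\{v\in Y:g(v)\ge\theta\}.$$
By (G1), $W$ contains the last port of $Q$. Let $x'$ be the first port of $Q$ that lies over $\pi(W)$, and let $F'$ be the part of $Q$ from $x'$ onward. The new child is $X'=W\cup F'$, with gate $x'$ and highway $F'$. The new residual set is

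$$Y^{\rm new}=\{v\in Y:g(v)<\theta-6\}\ \cup\ \bigl((F\cap Y)\setminus X'\bigr). \tag{4.1}$$

Some ports of $Y$ may belong to neither $X'$ nor $Y^{\rm new}$. They form a margin, and they remain in $X$.

We now check the required conditions. By (G2), $g(x')\ge\theta-2$. Together with (G1), this gives

$$g\ge\theta-2\quad\text{and}\quad D\ge2\theta-4\qquad\text{on }X'. \tag{4.2}$$

In a branch step, every port of $X$ over $\pi(X')$ therefore has $D\ge\sigma/2-5>L$. Thus,

$$\text{in a branch step, no port of }F\cap Y\text{ lies over }\pi(X'). \tag{4.3}$$

Next, any two ports of $Q$ over the same node of $\pi(X')$ are consecutive. In a highway step, this holds because $F$ is plain. In a branch step, the subpath between the two ports has $D>L$ throughout, so it avoids $F$. By (P2), it has working length at least 1. If the ports were not consecutive, replacing this subpath by a transfer would contradict the choice of $Q$.

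It follows that $F'$ is plain. A port of $Q$ before $x'$ does not lie over $\pi(W)$. The only node of $\pi(F')$ that it could lie over is $\pi(x')$, and this node is in $\pi(W)$. Hence,

$$\text{no port of }Q\text{ before }x'\text{ lies over }\pi(X'). \tag{4.4}$$

Condition (Y1) follows from (4.1) and (4.3). Condition (Y2) follows from (G3) and the fact that $F$ is shortest. Ports of $Y$ over $\pi(X')$ have gain at least $\theta-4$, so (4.1), (4.3), and (4.4) give (Y3). Since $X'\subseteq Y$ and $x$ always remains in $Y$, the cells form a hierarchy.

A branch step leaves $L$ unchanged. After a highway step, the new value of $L$ is less than $2\theta\le3\sigma/4$.

By (G4), $H[X']$ is connected. In a highway step, the child has the same working lengths on $H[X']$ as its parent. In a branch step, $H[X']$ contains no edge of $F$, and the child's working lengths are obtained from the parent's by halving $F'$. In both cases, $F'$ is shortest in the child.

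Let $D'$ be the working distance from $x'$ in the child. For $v\in W$, follow $F'$ to the port $p$ of (G4) and continue to $v$. For $v\in F'$, take $p=v$. Since $D(p)\le\sigma$, we obtain

$$D'(v)\le\begin{cases}D(v)-g(v)-D(x')/2&\text{in a branch step},\\ D(v)-g(v)+\sigma/2-D(x')&\text{in a highway step}.\end{cases} \tag{4.5}$$

By (4.2), these bounds are at most $D(v)-\sigma/2+4$ and $D(v)-\sigma/4+6$, respectively. As $\sigma\ge250$, we have the following.

**Proposition 4.1.** *A step preserves all the stated conditions, and $D'\le D-\sigma/5$ on the new child. A highway step multiplies $L$ by at most $3/4$, and a branch step leaves $L$ unchanged.*

### 4.2. Legal Routes to the Gates

Consider a completed hierarchy built by these steps. We prove two claims for each cell $(X,x)$, by induction from the leaves of the hierarchy.

1. The highway $F$, directed toward $x$, is legal.
2. Every $v\in X$ satisfies $\vec d(v,x)\le8D(v)$.

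We repeatedly use the following consequence of the definition of a hierarchy.

> $(*)$ An arc of $H[X]$ is legal if its tail lies over the projection of no child of $X$, or if its tail is the gate of a child.

Indeed, the only cells whose projections contain the node of the tail are $X$, its ancestors, and possibly that child.

For the first claim, suppose that a port $u$ of $F$ lies over the projection of a child $X'$. It belongs to no earlier child, so by (Y1) it was in $Y$ when $X'$ was created. By (4.3) and (4.4), that step was a highway step and $u\in F'$. If $u\ne x'$, the arc of $F$ leaving $u$ is legal by induction. All remaining arcs of $F$ are legal by $(*)$.

For the second claim, we use a further induction on $D(v)$. Ties are broken by the least number of edges on a working-shortest path from $x$. The case $v=x$ is trivial.

If $v$ lies over the projection of no child, move to its predecessor $u$ on such a path. This arc is legal and has length at most $2(D(v)-D(u))$. The claim for $u$ gives the claim for $v$.

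Otherwise, $v$ lies over the projection of a child $X'$, and we use the notation of the step that created it. At most one transfer takes us to a port $v'\in X'$ with $D(v')\le D(v)+1$. By induction, we can continue legally to $x'$ with length at most $8D'(v')$.

*Highway step.* From $x'$, follow $F$ to $x$, which has length $2D(x')$. By (4.2) and (4.5), the total length is at most
$$1+8\bigl(D(v)+3-\theta+\sigma/2\bigr)-6D(x')\le8D(v)+49+4\sigma-20\theta\le8D(v).$$

*Branch step.* From $x'$, follow $Q$ backward to the first port $q$ with $g(q)<\theta-4$. Such a port exists because $g(x)=0$.

Consider a port strictly between $x'$ and $q$. By (Y3) and (4.4), it lies over neither an earlier child nor $X'$. Every port of $Y$ over the same node has gain at least $\theta-6$. On $F\cap Y$, the gain is at most $\sigma/8<\theta-6$. Hence, (4.1) removes all ports over that node, and the node belongs to the projection of no later child. By $(*)$, the walk from $x'$ to $q$ is legal.

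We have $D(q)<2\theta-8<D(v)$, so the induction applies to $q$. The walk from $x'$ to $q$ has length at most $4(D(x')-D(q))$. By (4.5), the total length is at most
$$\begin{aligned}&1+8\bigl(D(v')-g(v')-D(x')/2\bigr)+4\bigl(D(x')-D(q)\bigr)+8D(q)\\&\qquad=1+8\bigl(D(v')-g(v')+g(q)\bigr)\le1+8\bigl(D(v)-1\bigr).\end{aligned}$$

In this last case, the drop in gain across the margin pays for the transfer into the child. This is why a route can pass through arbitrarily many children without accumulating reload costs. Both claims are now established.

**Proposition 4.2.** *In a hierarchy built by highway and branch steps, $\vec d(v,x)\le8D(v)$ for every cell $(X,x)$ and every $v\in X$.*

## 5. CHOICE OF THE STEPS AND THE LOGARITHMIC BOUND

It remains to choose the steps so that a commodity usually stays inside a cell until it is close to the gate.

### 5.1. The Selection Rule

Every commodity is *present* in the root cell. A commodity present in a cell will always have its whole copy in that cell. Let $z_i$ be the first port of the copy of $P_i$, and put $D_i=D(z_i)$. A present commodity with $D_i<1000\lambda_i$ is *settled* in the cell. The other present commodities are initially *active*.

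In a step, an active commodity is

- *touched* if some port of its copy has gain at least $\theta-6$;
- *captured* if all ports of its copy have gain at least $\theta$;
- *cut* if it is touched but not captured.

Touched commodities cease to be active in this cell. The captured ones are the commodities present in the new child, and the cut ones are settled in the current cell. The copies of untouched active commodities remain in $Y$.

Let $N(r)$ be the number of commodities present in the cell with $D_j\le r$. This function does not change while the cell is processed. Before each step, define for every active $i$

$$\mu_i=\bigl|\{j\text{ active}:d_Y(z_i,z_j)\le D_i/16\}\bigr|,\qquad h_i=1+\left\lceil\log\frac{N(3D_i)}{\mu_i}\right\rceil. \tag{5.1}$$

We have $1\le\mu_i\le N(3D_i)$, so $1\le h_i\le2+\log m$. Since $Y$ and the active set only shrink, $h_i$ never decreases within a cell.

The *leader* is an active commodity

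$$\ell\quad\text{minimizing}\quad h_\ell/D_\ell^{\,2}. \tag{5.2}$$

If $D_\ell\ge4L$, we make a branch step with $Q$ ending at $z_\ell$, and we put $\eta=h_\ell$. Otherwise, we make a highway step and put $\eta=1$. In both cases, $\sigma\ge D_\ell/4\ge250$ and $\eta\le h_\ell$. Therefore,

$$\eta\,(D_i/\sigma)^2\le16h_i\qquad\text{for every active }i. \tag{5.3}$$

We continue until no commodity is active, and then process the children. Distinct cells have distinct gates, so there are fewer steps in total than there are ports. Every commodity is settled in exactly one cell.

### 5.2. The Threshold

An active commodity $i$ is cut exactly when $\theta$ lies in
$$I_i=(\min g,\ \max g+6],$$
where the extrema are taken over its copy. By (G2), $|I_i|\le6\lambda_i$.

Call $i$ *tiny* in this step if $\lambda_i\le\sigma/(96m)$. Remove the intervals of the tiny commodities from $[\sigma/4,3\sigma/8]$. The remaining set $J$ has measure $|J|\ge\sigma/16$, and we will choose $\theta$ in $J$.

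The *charge* of an active commodity that is not tiny is

$$\chi_i=\frac{D_i}{\sigma}\Bigl(\eta\,\mathbf 1[i\text{ is touched}]+2^{-\eta}\Bigr). \tag{5.4}$$

All other commodities have charge zero in this step.

To see that the charges can pay for the cuts, put $\beta=2\eta/|J|\le32\eta/\sigma$. Draw $\theta$ from $J$ with density
$$f(y)=\frac{\beta\,e^{-\beta|J\cap[y,\infty)|}}{1-e^{-2\eta}}=\beta\Bigl(\Pr[\theta\le y]+\frac1{e^{2\eta}-1}\Bigr).$$
For $y\in I_i$, the event $\theta\le y$ implies that $i$ is touched. Also, $\eta/(e^{2\eta}-1)\le2^{-\eta}$. Integrating over $I_i\cap J$ gives
$$D_i\Pr[i\text{ is cut}]\le192\,\lambda_i\,\mathbb E\chi_i .$$
This also holds for tiny commodities, which are never cut. Hence, some $\theta\in J$ satisfies

$$\sum_{i\text{ cut in this step}}w_iD_i\le192\sum_iw_i\lambda_i\chi_i. \tag{5.5}$$

The endpoints of the $I_i$ divide $[\sigma/4,3\sigma/8]$ into $O(m)$ intervals. Inside each of them, membership in $J$ and both sides of (5.5) are constant. It suffices to test their endpoints and midpoints, which requires only rational arithmetic when the data are rational.

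**Proposition 5.1.** *In every step, a threshold $\theta\in J$ satisfying (5.5) exists and can be found in polynomial time.*

### 5.3. The Total Charge of a Commodity

We first bound the charge of a commodity $i$ in one cell in which it is active. Let $h$ be the value of $h_i$ in the step that touches it, and let $\bar\sigma$ be the value of $\sigma$ in that step.

By (G1), some port of its copy has $D\ge\bar\sigma/2-12$. Since $\lambda_i\le D_i/1000$ and $\bar\sigma\ge250$, this implies

$$\bar\sigma\le3D_i. \tag{5.6}$$

By (5.3), the term of (5.4) due to touching is at most $16h\bar\sigma/D_i$. Because $h_i$ is nondecreasing, (5.3) also shows that every step in which $i$ is active has

$$D_i/\sigma\le4\sqrt h. \tag{5.7}$$

To bound the terms $2^{-\eta}D_i/\sigma$, consider the steps with $2^k\le\sigma<2^{k+1}$. By Proposition 4.1, at most three of them are highway steps. These contribute at most $3/2$ to $\sum2^{-\eta}$.

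In a branch step, each commodity $j$ counted by $\mu_\ell$ has $g(z_j)\ge\sigma/2-\sigma/8\ge\theta$. It is therefore touched, and it is never counted again in this cell. It also has $D_j\le17\sigma/16\le3\cdot2^k$. Since
$$2^{-\eta}\le\frac{\mu_\ell}{2N(3\cdot2^k)},$$
these branch steps contribute at most $1/2$.

Thus, $\sum2^{-\eta}\le2$ for each $k$. By (5.7), only values of $k$ with $D_i/2^k<8\sqrt h$ occur. The terms $2^{-\eta}D_i/\sigma$ consequently sum to at most $32\sqrt h$. Applying (5.7) to the touching step gives $\sqrt h\le4h\bar\sigma/D_i$. Altogether,

$$\text{the charge of }i\text{ in this cell is at most }144\,h\,\bar\sigma/D_i. \tag{5.8}$$

Now follow $i$ through the nested cells in which it is active. If it is captured, Proposition 4.1 shows that $D_i$ drops by at least $\bar\sigma/5$. Group the cells into *bands*, where band $k$ consists of those with $2^k\le D_i<2^{k+1}$.

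Within band $k$, the values $\bar\sigma$ of all cells except the last sum to at most $5\cdot2^k$. By (5.6), the last is at most $6\cdot2^k$. In each nonempty band, choose a representative cell with the largest $h$. By (5.8), the charge of the band is at most $144\cdot11$ times this value of $h$.

Only $O(\log m)$ bands have a nonzero charge. Indeed, if $i$ is charged in a step, it is active and not tiny, so (5.7) gives
$$1000\lambda_i\le D_i\le384\,m\sqrt{2+\log m}\;\lambda_i.$$

For the representative of band $k$, let $N_k=N(3D_i)$, and let $a_k$ be the value of $\mu_i$ in the touching step. Its value of $h$ is at most $2+\log(N_k/a_k)$. We claim that

$$N_{k'}\le a_k\qquad\text{whenever }k'\le k-8. \tag{5.9}$$

A commodity $j$ counted by $N_{k'}$ is present in the deeper representative. It was therefore active, and was captured together with $i$, in the step defining $a_k$.

In the deeper cell, $z_j$ and $z_i$ are joined through the gate by a walk of working length less than $4\cdot2^{k'+1}$. The full length of this walk is less than $2^{k'+4}\le2^k/16$. The walk lies in the residual set of the step defining $a_k$, and working lengths never exceed full lengths. Hence, $j$ is counted by $a_k$, proving (5.9).

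By (5.9), the product of the ratios $N_k/a_k$ over any residue class of $k$ modulo 8 is at most $m$. The values of $h$ at the representatives of charged bands therefore sum to $O(\log m)$.

**Proposition 5.2.** *In every execution, the total charge of each commodity is $O(\log m)$.*

### 5.4. The Main Theorem

Build the hierarchy with the thresholds of Proposition 5.1. By Proposition 4.2, we may apply Proposition 3.2 to obtain a tree $T$.

Consider the cell $(X,x)$ in which $i$ is settled. The two end ports of its copy have working distances at most $D_i$ and $D_i+\lambda_i$ from $x$. The path $T[s_i,t_i]$ consists of a subpath of $T[s_i,\pi(x)]$ and a subpath of $T[t_i,\pi(x)]$, with at most one reload between them. Since costs are symmetric,
$$c(T[s_i,t_i])\le16D_i+8\lambda_i+4\kappa+1.$$

If $i$ is not cut, then $D_i<1000\lambda_i$. For the cut commodities, (5.5) and Proposition 5.2 give
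$$\sum_{i\text{ cut}}w_iD_i\le O(\log m)\sum_iw_i\lambda_i.$$
As $\lambda_i\ge1$ and $\kappa=O(\log m)$, the total cost of $T$ is $O(\log m)\sum_iw_i\lambda_i$.

The graph $H$ has at most $mn$ ports, and each step requires polynomially many shortest path computations. Working lengths are reset in each cell, so their encoding sizes remain polynomial.

Finally, consider the finite game in which one player chooses a spanning tree $T$, the other chooses a commodity $i$, and the payoff is $c(T[s_i,t_i])/\lambda_i$. Against a mixed strategy $(p_i)$, the construction with $w_i=p_i/\lambda_i$ achieves payoff $O(\log m)$. The minimax theorem supplies one distribution over trees that achieves this bound against every $i$. Undoing the scaling gives our main result.

**Theorem 5.3.** *There is an absolute constant $C$ with the following property. Let $G$ be connected, with nonnegative routing costs and symmetric reload costs in $[0,\rho]$. Let $P_i$ be an $s_i$–$t_i$ path for $i=1,\dots,m$, where $m\ge2$.*

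*(a) There is a distribution over spanning trees $T$ such that, for every $i$,*
$$\mathbb E\,c(T[s_i,t_i])\le C\log m\,\bigl(c(P_i)+\rho\bigr).$$

*(b) Given the paths, rational costs, and rational demands $w_i\ge0$, a deterministic polynomial-time algorithm finds a spanning tree $T$ with*
$$\sum_iw_i\,c(T[s_i,t_i])\le C\log m\sum_iw_i\bigl(c(P_i)+\rho\bigr).$$

The order of the bound is optimal in each of its two terms. The factor on $c(P_i)$ is needed even without reloads [2], and the factor on $\rho$ is needed by Proposition 2.1(a).

## 6. CONSEQUENCES AND VARIANTS FOR METRIC RELOAD COSTS

Throughout this section, the reload costs are metric. Routing costs are allowed.

### 6.1. Approximation and Linear Programming Bounds

A walk that enters a node in color $\alpha$ and later leaves it in color $\gamma$ pays at least $R(\alpha,\gamma)$ in between. Removing a loop therefore never increases its cost. Cheapest paths can thus be obtained from shortest paths in the colored graph of [9].

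Let $P_i$ be a cheapest path for commodity $i$, and put $Z=\sum_iw_ic(P_i)$ and $B=\rho\sum_iw_i$. Let LP be the linear programming bound of the COLORED-GRAPH formulation of [9], with any of its three sets of forcing constraints and with routing costs included. The relaxation sends a unit flow through the colored graph for each commodity, so $Z\le\mathrm{LP}$. By Theorem 5.3, the cost ALG of our tree satisfies

$$\mathrm{LP}\le\mathrm{OPT}\le\mathrm{ALG}\le C\log m\,(\mathrm{LP}+B). \tag{6.1}$$

Adding $B$ to the objective amounts to charging each unit of demand $\rho$ for its initial loading. This does not change the optimal trees. With unit reload costs and no routing costs, the new objective counts the monochromatic legs of each route. In Proposition 2.1(b), its optimum is either $m$ or at least $m(1+\frac12\log m)$. We conclude as follows.

**Proposition 6.1.** *For metric reload costs, arbitrary demands, and a loading charge of $\rho$ per unit of demand, the RCSTP has a deterministic polynomial-time $O(\log m)$-approximation. The integrality gap of the COLORED-GRAPH formulation for this objective is $O(\log m)$. Unless P = NP, no polynomial-time algorithm has a ratio smaller than $1+\frac12\log m$, even for unit reload costs.*

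By (6.1), the $O(\log m)$ ratio also holds without the loading charge whenever the optimum is at least a fixed positive fraction of $B$.

### 6.2. Unit Demands Between All Pairs

The main experiments of [9] use one unit of demand between every pair of nodes. We show that no loading charge is needed in this case.

Fix a node $r$ and a color $\gamma$. Let $\delta(v)$ be the least cost of a path from $v$ to $r$, including a final reload to $\gamma$, with $\delta(r)=0$. Define $\delta_T(v)$ in the same way using $T[v,r]$. We first construct a tree in which $\delta_T$ approximates $\delta$.

Group the nodes by the value $\Delta$ obtained by rounding $\delta(v)$ up to a power of two, with $\Delta=0$ when $\delta(v)=0$. Starting from the tree $\{r\}$, process the groups in increasing order of $\Delta$. For each node of the group, truncate a path attaining $\delta(v)$ at its first node in the current tree. Contract the current tree, apply Proposition 3.1, and add the resulting paths from the nodes of the group.

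Every color used so far is within distance $\Delta$ of $\gamma$. Each added subpath costs at most $\Delta$, and the reload following it costs at most $2\Delta$. The group therefore increases the maximum of $\delta_T$ by at most $6\Delta\log n$. Summing the geometric series gives

$$\delta_T(v)\le24\log n\cdot\delta(v)\qquad\text{for all }v. \tag{6.2}$$

The triangle inequality, applied where the paths from $u$ and $v$ to $r$ meet, gives

$$c(T[u,v])\le\delta_T(u)+\delta_T(v). \tag{6.3}$$

Thus, $T$ costs at most $24\log n\cdot(n-1)\sum_v\delta(v)$. We try every pair $(r,\gamma)$ and keep the best tree.

To compare with an optimal tree $T^*$, let $r$ be its centroid. For $v\ne r$, let $\alpha_v$ be the last color on $T^*[v,r]$. At least $n/2$ of the tree paths from $v$ contain $r$, and nodes in the same branch at $r$ have the same last color. Hence,
$$\mathrm{OPT}\ge\frac n2\sum_{v\ne r}c(T^*[v,r])+\sum_{\{u,v\}\subseteq V\setminus\{r\}}R(\alpha_u,\alpha_v).$$
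Averaging over the choices $\gamma=\alpha_u$ gives a color for which $(n-1)\sum_v\delta(v)\le2\,\mathrm{OPT}$. The ratio is therefore at most $48\log n$.

For a lower bound, take an instance constructed for Proposition 2.1(b), with $n_0\le m^3$ nodes, and put $K=n_0^2$. Attach $K$ leaves to each $t_\alpha$ by edges of color $\alpha$. Attach $mK$ leaves to the source by edges of one color. The new graph has $n=n_0+2mK\le3mK\le3m^7$ nodes.

If the formula is satisfiable, there is a tree in which each pair of new leaves costs at most 1. The other pairs cost at most $n_0^2n\le n^2/2$ in total, so $\mathrm{OPT}\le n^2$. If it is unsatisfiable, the pairs joining source leaves to destination leaves cost at least
$$\tfrac12(mK)^2\log m\ge\tfrac1{18}n^2\log m.$$
The gap is $\Omega(\log n)$.

**Proposition 6.2.** *For metric reload costs and unit demands between all pairs, the RCSTP with no loading charge has a polynomial-time $48\log n$-approximation. For some constant $\varepsilon>0$, approximation within $\varepsilon\log n$ is NP-hard, even with unit reload costs and no routing costs.*

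By contrast, the same problem with routing costs alone has a polynomial-time approximation scheme [16].

### 6.3. Minimum Diameter

The problem of Wirth and Steffan [15] asks for a tree minimizing $\max_{u,v}c(T[u,v])$. Let $r$ be a leaf of an optimal tree, and let $\gamma$ be the color of its edge. Every $\delta(v)$ is then at most the optimal diameter. Trying all pairs $(r,\gamma)$ and using (6.2) and (6.3) gives the following.

**Proposition 6.3.** *For metric reload costs, the minimum diameter spanning tree problem has a polynomial-time $48\log n$-approximation.*

## 7. SUMMARY AND CONCLUSIONS

We have shown that spanning trees retain logarithmic expected stretch under arbitrary symmetric reload costs, once each route is charged one additional reload of maximum cost. Both the logarithm and the additional term are necessary. For metric reload costs, we determined the approximability of the RCSTP up to a constant factor in two settings, assuming P ≠ NP: arbitrary demands with a loading charge, and unit demands between all pairs without one.

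Two questions remain. First, we have not determined whether the logarithmic upper bound on the integrality gap is attained by the strongest formulation of [9]. Second, our additive term uses the largest reload cost in the whole network. It would be useful to know whether each commodity could instead be charged only the largest reload cost available at a node of its own path.
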